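\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\Cn}{\mathcal{C}}
\newcommand{\Cf}{\mathcal{C}_{\mathrm{fb}}}
\newcommand{\Co}{\mathcal{C}_{\mathrm{ov}}}
\newcommand{\RG}{\mathcal{R}_{\mathcal{G}}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}
\title{Feedback Can Enlarge the Capacity Region of Physically Degraded AWGN Broadcast Channels with Receiver Message Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Feedback does not enlarge the capacity region of a physically degraded broadcast channel. This paper shows that this classical theorem can fail for AWGN channels whose receivers know some of each other's private messages. We assume distinct noise variances and noiseless output feedback. With three receivers, feedback enlarges the capacity region for exactly 12 of the 64 side information configurations, whatever the power and the variances. These twelve share one pattern. The same pattern decides the question for any number of receivers if the side information graph is acyclic, or if each receiver knows the messages of all weaker receivers. When each receiver also overhears the feedback of the weaker ones, we give the feedback capacity region in closed form for 60 of the 64 configurations, including eight of the twelve, and for a family of channels with any number of receivers. For the other four configurations, we prove that the same formula is a strictly loose outer bound.
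\end{abstract}

\section{Introduction}
We ask whether feedback can enlarge the capacity region of a physically degraded additive white Gaussian noise broadcast channel (AWGN BC) when each receiver requests a private message and knows some of the other messages in advance.

\subsection{Background}
In a physically degraded BC, each weaker receiver observes a noisy copy of the output of the next stronger one. El Gamal proved that feedback leaves the capacity region of such channels unchanged, in the discrete case~\cite{EG78} and in the Gaussian case~\cite{EG81}. Ramachandran and Pillai extended this to vector Gaussian channels~\cite{RP}. The feedback gains found in~\cite{OL,VP,SW,WW} concern channels that are not physically degraded. Bracher and Wigger~\cite{BW} studied feedback together with message side information, on the two-receiver semideterministic BC.

For three-receiver AWGN BCs with message side information and no feedback, Asadi, Ong, and Johnson~\cite{AOJ14} divided the 64 configurations into eight groups and solved six groups. Their converses work with the physically degraded version of the channel. It is therefore natural to ask whether feedback is still useless on that version.

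\subsection{Existing Results and Contributions}
The journal version~\cite{AOJ15} of~\cite{AOJ14} gives the capacity region without feedback for 52 configurations, 46 of which were also solved by Sima and Chen~\cite{SC}. It leaves open group 4 and four members of group 7. We know of no earlier treatment of these channels with feedback.

For distinct noise variances, we show that feedback is useless for the 52 configurations and strictly useful for each of the other twelve (Theorem~\ref{thm:when}). Hence no converse that remains valid under feedback can give the no-feedback capacity region of any of the twelve. The gain has a simple source. Shannon's entropy power inequality (EPI) has a version that holds under feedback~\cite{EG81}. The twelve configurations are also limited by Costa's concavity of entropy power~\cite{Costa85}, and feedback can overcome this second limit. The criterion extends to any number of receivers for acyclic side information, and for receivers that know the messages of all weaker receivers.

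We then let each receiver overhear the feedback of the weaker ones. For this model, we establish the capacity region of all of group 4 and of a family of channels of any size (Theorem~\ref{thm:cap}). For the four remaining members of group 7, we show that our outer bound is not attained (Theorem~\ref{thm:loose}). Table~\ref{tab} summarizes the three-receiver results.

\begin{table}[t]
\caption{Results for three receivers with $N_1<N_2<N_3$}
\label{tab}
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|l|}
\hline
Configurations & Number & Regions\\
\hline\hline
Groups 1, 2, 3, 5, 6, 8 & 48 & $\Cn=\Cf=\Co=\RG$\\
Group 7 with $3\in\Oo_2$ & 4 & $\Cn=\Cf=\Co=\RG$\\
\hline
Group 4 & 8 & $\Cn\subsetneq\Cf\subseteq\Co=\RG$\\
Group 7 with $3\notin\Oo_2$ & 4 & $\Cn\subsetneq\Cf\subseteq\Co\subsetneq\RG$\\
\hline
\end{tabular}
\end{table}

\section{AWGN BC with Side Information and Feedback}
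There are $K$ receivers. Throughout, $P>0$ and $0<N_1<\dots<N_K$ are arbitrary. The outputs at time $t$ are
\[
Y_{1,t}=X_t+Z_{1,t},\qquad Y_{k,t}=Y_{k-1,t}+\tilde Z_{k,t}\quad(k\ge2),
\]
where $Z_{1,t}\sim\mathcal N(0,N_1)$ and $\tilde Z_{k,t}\sim\mathcal N(0,N_k-N_{k-1})$ are all independent. We write $Z_k=Y_k-X$ and $Y_{k:K}=(Y_k,\dots,Y_K)$. The input satisfies $\sum_{t=1}^n\Ex X_t^2\le nP$.

Receiver $k$ requests a uniform message $M_k$ of rate $R_k$, and the messages are independent. The side information graph $\G$ has an arc $(k,j)$ when receiver $k$ knows $M_j$, $j\ne k$. The set of these $j$ is $\Oo_k$. We write $M_A=(M_i)_{i\in A}$ and
\[
C(x)=\tfrac12\log_2(1+x),\qquad \gamma_k=2^{2R_k}.
\]

We compare three capacity regions. Each is the closure of the set of rate tuples achievable with vanishing average error probability.
\begin{itemize}
\item $\Cn$ (\emph{no feedback}): $X_t$ is a function of the messages, and receiver $k$ decodes from $(Y_k^n,M_{\Oo_k})$.
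\item $\Cf$ (\emph{feedback}): $X_t$ may also depend on $Y_{1:K}^{t-1}$.
\item $\Co$ (\emph{overheard feedback}): the transmitter has feedback, and receiver $k$ decodes from $(Y_{k:K}^n,M_{\Oo_k})$.
\end{itemize}
Clearly $\Cn\subseteq\Cf\subseteq\Co$. The third model describes feedback that travels to the transmitter back along the cascade. It is itself a physically degraded BC with ordinary feedback, whose $k$th output is $Y_{k:K}$. Without feedback that BC has capacity region $\Cn$, since a receiver can simulate the weaker outputs.

\section{Problem Classification}
Two receivers are \emph{mutual} if each knows the other's message. A \emph{bypass} is a triple $i<j<k$ such that
\[
i\in\Oo_k,\qquad i\notin\Oo_j,\qquad j\text{ and }k\text{ are not mutual}.
\]
Let $D_k=\{i<k:i\notin\Oo_k\}$. Then $\G$ has no bypass if and only if
\begin{equation}\label{eq:nest}
D_j\subseteq D_k\quad\text{whenever $j<k$ are not mutual.}
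\end{equation}

In~\cite{AOJ14}, the group of a graph is determined by its arcs toward stronger receivers. A graph with only such arcs is a \emph{group leader}. The leader of group 4 has the single arc $(3,1)$, and that of group 7 has the arcs $(3,1)$ and $(3,2)$. For $K=3$, the graphs with a bypass are thus the eight members of group 4 and the four members of group 7 with $3\notin\Oo_2$. For these twelve graphs, we put $\sigma=1$ if $3\notin\Oo_1\cup\Oo_2$, and $\sigma=0$ otherwise.

We call $\G$ \emph{layered} if it has no bypass and at least one of the following holds:
\begin{enumerate}
\item[(i)] $K\le3$;
\item[(ii)] $\G$ is acyclic;
\item[(iii)] each receiver knows the messages of all weaker receivers.
\end{enumerate}
Finally, receiver $k$ is \emph{ordinary} if $\Oo_k=\varnothing$ and no weaker receiver knows $M_k$.

\section{Transmission Schemes}
All of our capacity regions are given by one formula. A sequence $(i_1,\dots,i_m)$ of distinct receivers is \emph{admissible} if no receiver in it knows the message of an earlier one. Its \emph{levels} are $k_a=\min\{i_a,\dots,i_m\}$. Its \emph{cost} is $p_m$, where $p_0=0$ and
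\begin{equation}\label{eq:cost}
p_a+N_{k_a}=\gamma_{i_a}(p_{a-1}+N_{k_a}).
\end{equation}
Let $\RG$ be the set of nonnegative rate tuples for which every admissible sequence costs at most $P$. Lemma~\ref{lem:ep} in the appendix shows that $\Co\subseteq\RG$ for every graph. Without feedback, bounds of this kind appear in~\cite{AOJ14,AOJ15,SC} and go back to Bergmans~\cite{Berg}.

\subsection{Identifying the Channels Where Feedback Helps}
For layered graphs, we attain $\RG$ without feedback. We use superposition and multiplexing coding, with an XOR in four cases. For $K=3$, these are essentially the schemes of~\cite{AOJ14,AOJ15}.

For a bypass $(1,2,3)$, we consider rates that satisfy
\begin{equation}\label{eq:face}
R_1+\sigma R_3=C\Big(\frac b{N_1}\Big),\qquad R_2=C\Big(\frac{P-b}{b+N_2}\Big)
\end{equation}
for some $0<b<P$. We prove that without feedback, \eqref{eq:face} forces
\begin{equation}\label{eq:thr}
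R_3\le C(b/N_3).
\end{equation}

Our feedback scheme beats \eqref{eq:thr} using two blocks. Each block has an outer codeword for $M_2$ and an inner codeword for $(M_1,M_3)$. The first outer codeword has a rate too high for receiver 2. The second is chosen to be correlated with that receiver's estimation error, which resolves the first at no net cost in $R_2$. This error also contains the first inner codeword, so receiver 3 observes that codeword twice. Sending resolution information in a later block is a familiar use of feedback~\cite{VP,SW,WW}. The inner codewords are dirty paper coded~\cite{Costa83} for receiver 3, as in the group 4 scheme that~\cite{AOJ15} credits to Oechtering et al.

\begin{theorem}\label{thm:when}
(a) If $\G$ has a bypass, then $\Cn\subsetneq\Cf$. It suffices that the middle receiver of the bypass feed back its outputs once, halfway through the transmission.

(b) If $\G$ is layered, then $\Cn=\Cf=\Co=\RG$.

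Hence, under any of (i)--(iii), feedback enlarges the capacity region if and only if $\G$ has a bypass.
\end{theorem}
\begin{IEEEproof}
See the appendix.
\end{IEEEproof}

Every group leader is acyclic. It has no bypass exactly when each $M_i$ is known to a possibly empty run of consecutive receivers starting at $i+1$. Feedback is therefore useless for exactly $K!$ of the $2^{K(K-1)/2}$ leaders. For $K=3$, these are the leaders of the six groups solved in~\cite{AOJ14}.

\subsection{Deriving the Capacity with Overheard Feedback}
Here we send $M_k$ by a Schalkwijk--Kailath recursion~\cite{SK}, superimposed on an inner code for the other receivers. The recursion acts on the inner signal as an orthogonal map, a finite-length form of the all-pass filter view of that scheme~\cite{Elia}. A weaker receiver can invert this map without decoding $M_k$. The stronger receivers cancel the recursion using the overheard $Y_k$. The inner code then sees an AWGN BC with parameters
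\begin{equation}\label{eq:red}
\begin{aligned}
P'&=(P+N_k)/\gamma_k-N_k,\\
N_j'&=\begin{cases}N_j,&j\le k,\\ N_k+(N_j-N_k)/\gamma_k,&j>k.\end{cases}
\end{aligned}
\end{equation}
The power $P'$ is what superposition coding would leave. The gain is that the excess noise of every weaker receiver is divided by $\gamma_k$.

\begin{theorem}\label{thm:cap}
We have $\Co=\RG$ in each of the following cases.

(a) Deleting some set of ordinary receivers from $\G$ leaves a layered graph.

(b) $\G$ is in group 4. The region is then given by
\begin{align}
\gamma_2(N_2-N_1+\gamma_1\gamma_3^{\sigma}N_1)&\le P+N_2,\label{eq:A}\\
\gamma_3(N_3-N_2+\gamma_2N_2)&\le P+N_3,\label{eq:B}\\
\textstyle\sum_{i\notin\Oo_1}R_i&\le C(P/N_1).\label{eq:C}
\end{align}
\end{theorem}
\begin{IEEEproof}
See the appendix.
\end{IEEEproof}

Part (a) covers, for instance, a set of pairwise mutual receivers that shares the channel with any number of ordinary receivers, in any order of strength.

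For a numerical example, let $\G$ have only the arcs $(1,3)$ and $(3,1)$. Take $(N_1,N_2,N_3)=(1,2,18)$, $P=78$, and $(R_1,R_2)=(1,2)$. Then \eqref{eq:face} holds with $b=3$, so $R_3<0.112$ without feedback. With overheard feedback, the largest $R_3$ is exactly $0.5$.

\subsection{Showing That the Outer Bound Is Loose for Four Members of Group 7}
Theorems~\ref{thm:when} and~\ref{thm:cap} give $\Co=\RG$ for 60 three-receiver graphs. The formula holds for no other three-receiver graph.

\begin{theorem}\label{thm:loose}
For the four members of group 7 with $3\notin\Oo_2$, we have $\Co\subsetneq\RG$.
\end{theorem}
\begin{IEEEproof}
See the appendix.
\end{IEEEproof}

\section{Conclusion}
On a physically degraded AWGN BC with distinct noise variances, a bypass in the side information graph always makes feedback useful. For three receivers, and for two families of graphs of any size, nothing else does. With overheard feedback, one formula gives the capacity region of exactly 60 of the 64 three-receiver configurations. We have not determined $\Co$ for the other four, or $\Cf$ for the twelve with a bypass. We also leave open whether feedback can help a graph that has no bypass and satisfies none of (i)--(iii).

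\section*{Appendix}
We first state two lemmas, and then prove the theorems.

Encoders in the converses are deterministic. In the achievability proofs we allow shared randomness and an arbitrarily small excess of power. The former is removed by fixing a good realization, using Markov's inequality, and the latter by appending zeros. Typicality tests are threshold tests on the information density, and we use the standard packing bounds~\cite{EGK}.

Let $\phi(x)=\frac12\log_2(2\pi ex)$. For a code and a set $A$ of receivers, define $E_k(A)$ by
\begin{equation}\label{eq:E}
\phi(E_k(A))=\frac1n\sum_{t=1}^n h(Y_{k,t}\mid M_{A^c},Y_{k:K}^{t-1}).
\end{equation}
The noise $Z_{k,t}$ is independent of $X_t$ and of the conditioning. With the power constraint, this gives $N_k\le E_k(A)\le P+N_k$. Given a point $R$ of a capacity region, take codes with $n\to\infty$, rates tending to $R$, and vanishing error probability. Pass to a subsequence on which all the $E_k(A)$ converge. We use the same symbols for the limits.

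\begin{lemma}\label{lem:ep}
If $R\in\Co$, the limits satisfy:
\begin{enumerate}
\item[(P1)] $N_k\le E_k(A)\le E_k(A')\le P+N_k$ for $A\subseteq A'$;
\item[(P2)] $E_j(A)-N_j\ge E_k(A)-N_k$ for $j>k$;
\item[(P3)] $E_k(A)\ge\gamma_iE_k(A\setminus\{i\})$ if $i\in A$, $k\le i$, and $\Oo_i\cap A=\varnothing$;
\item[(P4)] $E_k(\{i\})E_k(\{j\})\ge N_kE_k(\{i,j\})$ for $i\ne j$.
\end{enumerate}
Consequently $\Co\subseteq\RG$. For codes without feedback, we also have:
\begin{enumerate}
\item[(P5)] for $i<j<k$,
\[
E_j(A)\ge\frac{N_k-N_j}{N_k-N_i}E_i(A)+\frac{N_j-N_i}{N_k-N_i}E_k(A).
\]
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Conditioning reduces entropy, which gives the middle inequality of (P1).

Property (P2) follows El Gamal~\cite{EG81}. Let $h_{k,t}$ be the $t$th term in \eqref{eq:E}. By the conditional EPI,
\begin{align*}
h_{j,t}&\ge h(Y_{j,t}\mid M_{A^c},Y_{k:K}^{t-1})\\
&\ge\tfrac12\log_2\big(2^{2h_{k,t}}+2\pi e(N_j-N_k)\big).
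\end{align*}
The last expression is convex in $h_{k,t}$, so we may average over $t$.

For $j>k$, the increments $\tilde Z_{j,t}$ are independent of the messages, the past, and $Y_{k,t}$. Hence
\begin{equation}\label{eq:joint}
\tfrac1nh(Y_{k:K}^n\mid M_{A^c})=\phi(E_k(A))+\sum_{j>k}\phi(N_j-N_{j-1}),
\end{equation}
and, for $i\in A$,
\[
\tfrac1nI(M_i;Y_{k:K}^n\mid M_{A^c})=\tfrac12\log_2\frac{E_k(A)}{E_k(A\setminus\{i\})}.
\]
Under the conditions of (P3), the pair $(Y_{k:K}^n,M_{A^c})$ contains everything available to receiver $i$. Fano's inequality then gives (P3). Since the messages are independent,
\[
I(M_j;Y_{k:K}^n\mid M_{\{i,j\}^c})\le I(M_j;Y_{k:K}^n\mid M_{\{j\}^c}).
\]
Together with $E_k(\varnothing)\ge N_k$, this gives (P4).

The levels of an admissible sequence are nondecreasing. By (P1)--(P3) and induction on $a$, we obtain $E_{k_a}(\{i_1,\dots,i_a\})\ge p_a+N_{k_a}$. Thus $p_m\le P$.

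Without feedback, $\phi(E_k(A))=\frac1nh(Y_k^n\mid M_{A^c})$. Costa~\cite{Costa85} proved that $2^{\frac2nh(X^n+\sqrt sZ^n)}$ is concave in $s$ when $Z^n$ is standard Gaussian and independent of $X^n$. Apply this for each value of $M_{A^c}$. Averaging, with the convexity of $(x,y)\mapsto\log_2(\alpha2^x+(1-\alpha)2^y)$ for $0\le\alpha\le1$, gives (P5).
\end{IEEEproof}

The next lemma is the soft covering lemma in its likelihood encoder form~\cite{Cuff,SCP}.

\begin{lemma}\label{lem:cover}
Let $(U,S)$ be jointly Gaussian, and let $\rho>I(U;S)$. Draw a bin of $2^{n\rho}$ i.i.d.\ codewords $U^n(l)$, independently of an i.i.d.\ source $S^n$. Select an index $l^*$ with probability proportional to $\prod_tp(S_t\mid U_t(l^*))$. Up to a vanishing total variation distance, $l^*$ is uniform, $(U^n(l^*),S^n)$ is i.i.d.\ with the law of $(U,S)$, and the other codewords are i.i.d.\ and independent of these.
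\end{lemma}

\subsection{Proof of Theorem~\ref{thm:when}(a)}
Relabel the bypass as $(1,2,3)$, and give every other receiver rate zero. All sets $A$ below lie in $\{1,2,3\}$, so only the induced graph on these receivers matters.

\emph{Converse without feedback:} Let $R\in\Cn$ satisfy \eqref{eq:face}. We prove \eqref{eq:thr}. By (P5),
\begin{multline}\label{eq:imp}
E_1(A)\ge b+N_1\ \text{ and }\ E_2(A)\le b+N_2\\
\Longrightarrow\quad E_3(A)\le b+N_3.
\end{multline}

First suppose that $3\notin\Oo_2$, and let $A=\{1,3\}$. Properties (P1) and (P3) give
\begin{align*}
E_2(A)&\le E_2(\{1,2,3\})/\gamma_2\le b+N_2,\\
E_1(A)&\ge\gamma_1\gamma_3^\sigma N_1=b+N_1.
\end{align*}
The second line passes through $E_1(\{1\})$ if $\sigma=0$, and through $\gamma_1E_1(\{3\})$ if $\sigma=1$. Hence $\gamma_3N_3\le E_3(\{3\})\le E_3(A)\le b+N_3$, which is \eqref{eq:thr}.

Now suppose that $3\in\Oo_2$. Then $\sigma=0$, and $2\notin\Oo_3$ because receivers 2 and 3 are not mutual. We have $E_1(\{1\})\ge b+N_1$, so $E_2(\{1\})\ge b+N_2$ by (P2). Therefore
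\[
P+N_2\ge E_2(\{1,2\})\ge\gamma_2E_2(\{1\})\ge P+N_2,
\]
and equality holds throughout. Now (P2) gives $E_3(\{1,2\})=P+N_3$, and \eqref{eq:imp} gives $E_3(\{1\})\le b+N_3$. By (P3) and (P4),
\[
P+N_3\ge E_3(\{2,3\})\ge\gamma_3E_3(\{2\})\ge\gamma_3\frac{N_3(P+N_3)}{b+N_3}.
\]
This is again \eqref{eq:thr}.

\emph{Auxiliary variables:} Put $c_k=C((P-b)/(b+N_k))$. As $b\to0$, the difference $c_1-c_2$ has a positive limit. We can therefore fix $b\in(0,P)$ and $r\in(0,c_2)$ with
\begin{equation}\label{eq:slack}
c_2+r+2C(b/N_2)<c_1.
\end{equation}
A bar marks the second block. Let $S,V,\bar V,W$ be independent centered Gaussians with variances $P-b$, $b$, $b$, and $2^{-2r}(P-b)$, independent of the channel noises. Define
\begin{align*}
X&=S+V,& F&=S-\Ex[S\mid Y_2],\\
\bar X&=\bar S+\bar V,& \bar S&=\lambda F+W,
\end{align*}
where $\lambda>0$ makes the variance of $\bar S$ equal to $P-b$. Since $\bar S$ is independent of $Y_2$,
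\begin{equation}\label{eq:res}
I(\bar S;F)=r,\qquad I(S;Y_2,\bar S)=c_2+r.
\end{equation}

We can write $\bar S=a_0S-g(V+Z_2)+W$ with $g>0$. Thus
\begin{align*}
Y_3&=S+(V+Z_2)+(Z_3-Z_2),\\
-\bar Y_3/g&=-(a_0/g)S+(V+Z_2)-(W+\bar V+\bar Z_3)/g.
\end{align*}
The last terms of the two lines are independent of each other and of $(S,V,Z_2)$. Average the lines with weights inversely proportional to the variances of these terms. The result is $Y_*=aS+V+Z_*$ for a constant $a$. Here $Z_*$ is independent of $(S,V)$, and its variance $N_*$ satisfies $N_2<N_*<N_3$. Set
\[
U=V+\frac{ab}{b+N_*}S,\qquad \bar U=\bar V+\frac{b}{b+N_3}\bar S.
\]
Costa's dirty paper identity~\cite{Costa83} gives
\begin{equation}\label{eq:dpc}
\begin{aligned}
I(U;Y_*)-I(U;S)&=C(b/N_*),\\
I(\bar U;\bar Y_3)-I(\bar U;\bar S)&=C(b/N_3).
\end{aligned}
\end{equation}

\emph{Encoding:} Use two blocks of length $n$, and split each message into one part per block. The parts have rates slightly below the following positive values.
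\[
\begin{array}{c|cc}
&\text{block 1}&\text{block 2}\\\hline
M_1&C(\frac b{N_1})-\sigma C(\frac b{N_*})&C(\frac b{N_1})-\sigma C(\frac b{N_3})\\
M_2&c_2+r&c_2-r\\
M_3&C(\frac b{N_*})&C(\frac b{N_3})
\end{array}
\]
All codebooks are independent and i.i.d. Each selection below uses Lemma~\ref{lem:cover}, with a bin rate just above the required mutual information.
\begin{enumerate}
\item Take the codeword $S^n$ indexed by the first part of $M_2$ and, if $3\in\Oo_2$, also by all of $M_3$.
\item With source $S^n$, select $U^n$ from the bin indexed by the first parts of $M_1$ and $M_3$. Compute $V^n$ and send $X^n$.
\item Compute $F^n$ from the feedback $Y_2^n$. With source $F^n$, select $\bar S^n$ from the bin indexed by the second part of $M_2$.
\item With source $\bar S^n$, select $\bar U^n$ from the bin indexed by the second parts of $M_1$ and $M_3$. Compute $\bar V^n$ and send $\bar X^n$.
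\end{enumerate}
Each selection depends on the earlier variables only through its source. We may thus apply Lemma~\ref{lem:cover} three times in turn. Up to a vanishing total variation distance, the selected codewords and the outputs are i.i.d.\ with the law above, and all other codewords are independent of them. A block of energy above $n(P+\epsilon)$ is replaced by zeros, which happens with vanishing probability.

\emph{Decoding:} The whole $\bar S$ codebook has rate below $c_2=I(\bar S;\bar Y_2)$, so receiver 2 decodes $\bar S^n$. By \eqref{eq:res}, it then decodes $S^n$ from $(Y_2^n,\bar S^n)$, using $M_3$ if $3\in\Oo_2$.

Receiver 3 knows $M_1$, and it decodes both parts of $M_3$ by \eqref{eq:dpc}.

By \eqref{eq:slack}, the $S$ and $\bar S$ codebooks both have rate below $c_1$, so receiver 1 decodes $S^n$ and $\bar S^n$. If $\sigma=0$, it now knows $M_3$. In either case, the unknown part of the bin index of $U^n$ has rate below
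\[
C(b/N_1)=I(U;S,Y_1)-I(U;S),
\]
so receiver 1 decodes it. The same holds for $\bar U^n$.

Hence $\Cf$ contains a point that satisfies \eqref{eq:face} and has
\[
R_3=\tfrac12\big[C(b/N_*)+C(b/N_3)\big]>C(b/N_3).
\]
This point is not in $\Cn$.\hfill\IEEEQED

\subsection{Proof of Theorem~\ref{thm:when}(b)}
By Lemma~\ref{lem:ep}, it suffices to show $\RG\subseteq\Cn$. Tuples with positive entries are dense in $\RG$, so let $R$ be such a tuple. Put $D_{K+1}=\{1,\dots,K\}$ and $B_k=\{j\ge k:j\notin\Oo_k\}$. We first assume the following for every $k$:
\begin{itemize}
\item[($*$)] $B_k$ induces an acyclic graph, and the sets $B_k\cap D_\ell$, $1\le\ell\le K+1$, are totally ordered by inclusion.
\end{itemize}
Under (ii), no pair is mutual, so ($*$) follows from \eqref{eq:nest}. Under (iii), it holds because $B_k=\{k\}$. Under (i), the sets $D_\ell$ fail to be nested only if $D_2=\{1\}$ and $D_3=\{2\}$, which is a bypass. So ($*$) fails only when $K=3$, $\Oo_1=\varnothing$, and receivers 2 and 3 are mutual. We treat these four graphs last.

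Let $z_\ell$ be the largest cost of an admissible sequence within $D_\ell$, where the empty sequence costs zero. Put $q_j=\min\{z_\ell:j\in D_\ell\}$, so that $q_j\le z_{K+1}\le P$. We claim that
\begin{equation}\label{eq:claim}
(z_k+N_k)\prod_{j\in J}\gamma_j\le\max_{j\in J}q_j+N_k\quad\text{if }k\in J\subseteq B_k.
\end{equation}
For each $j\in J$, choose an $\ell$ attaining $q_j$. By ($*$), one of these has $J\subseteq D_\ell$, and it satisfies $z_\ell\le\max_Jq_j$. By \eqref{eq:nest}, we have $D_k\subseteq D_\ell$, and $D_k\subseteq D_j$ for all $j\in J$. Since $J$ is acyclic and $\Oo_k\cap J=\varnothing$, the set $J$ has an admissible ordering that ends in $k$. Append this ordering to a sequence attaining $z_k$. The result is admissible and lies in $D_\ell$. The old levels are unchanged, and the new ones all equal $k$. Its cost is therefore $(z_k+N_k)\prod_J\gamma_j-N_k$. This is at most $z_\ell$, which proves \eqref{eq:claim}. Taking $J=\{k\}$ shows that $q_k>z_k$.

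Let $u_1<u_2<\cdots$ be the distinct values of the $q_j$, and let $u_0=0$. Superimpose independent Gaussian codebooks, where codebook $s$ has power $u_s-u_{s-1}$ and is indexed by $(M_j:q_j\ge u_s)$.

Receiver $k$ treats the codebooks with $u_s\le z_k$ as noise. Their total power $u$ is at most $z_k$. Since $q_i\le z_k$ for $i\in D_k$, every unknown message in the other codebooks belongs to $B_k$. The receiver tests all values of these messages jointly. Consider a candidate that is wrong exactly on a set $J\ni k$, and let $q=\max_Jq_j$. Its codewords with $u_s>q$ are the transmitted ones, and those with $u<u_s\le q$ are independent of the transmission. The packing bound rules out all such candidates if
\[
\sum_{j\in J}R_j<\tfrac12\log_2\frac{q+N_k}{u+N_k}.
\]
By \eqref{eq:claim}, this holds for the rates $(1-\epsilon)R$.

For the last four graphs, send $x_1^n(m_1,m_2\oplus m_3)+x_2^n(m_2\oplus m_3)$ as in~\cite{AOJ14}, padding the shorter message with zeros. Use the powers $q=(\gamma_1-1)N_1$ and $P-q$. Up to closure, the remaining decoding conditions, for $j=2,3$, are as follows. Receiver 1 needs $R_1+R_j\le C(P/N_1)$. Receiver $j$ needs $R_j\le C(P/N_j)$ if it knows $M_1$, and $R_j\le C((P-q)/(q+N_j))$ otherwise. These are the cost constraints of the admissible sequences $(j,1)$, $(j)$, and $(1,j)$, respectively.\hfill\IEEEQED

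\subsection{Proof of Theorem~\ref{thm:cap}}
Lemma~\ref{lem:ep} gives the converse.

\emph{Part (a):} We use induction on the number of deleted receivers, for all powers and noise variances at once. We show that every $R\in\RG$ is approached by random codes with two further properties: $\Ex X_t^2\le P$ for every $t$, and only outputs of deleted receivers are fed back or overheard. The codes of Theorem~\ref{thm:when}(b) start the induction.

Let $k$ be the weakest deleted receiver, and define $P'$ and $N_j'$ by \eqref{eq:red}. The sequence $(k)$ shows that $P'\ge0$. After scaling $R$ down slightly, $P'>0$.

We first check that the rates other than $R_k$ lie in the region $\mathcal R_{\G-k}$ for the parameters $(P',N')$. Take an admissible sequence of $\G-k$, with partial costs $p'$. Insert $k$ directly after the entries whose level is below $k$. All later entries exceed $k$, and $k$ is ordinary, so the new sequence is admissible in $\G$. The old levels are unchanged, and the new entry has level $k$. The partial costs $p$ of the new sequence equal $p'$ before the insertion. From the insertion on, \eqref{eq:cost} preserves the identity
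\[
p+N_j=\gamma_k(p'+N_j')\qquad(j\ge k),
\]
which holds for all such $j$ once it holds for one. Hence $p\le P$ implies $p'\le P'$. The induction hypothesis now supplies an inner code for $\G-k$. It feeds back only outputs of receivers stronger than $k$.

\emph{Encoding:} Divide the inner code into frames of $L$ symbols $X'_1,\dots,X'_L$. Let $V_\ell=\xi_\ell X'_\ell$, where the $\xi_\ell$ are shared independent uniform signs. Encode $M_k$ with a unit-variance Gaussian codebook that has one symbol $s_1$ per frame. Put $c=\gamma_k^{-1/2}$ and $d=\sqrt{1-c^2}$. In each frame, for $\ell=1,\dots,L$, send $X_\ell$ and update the state by
\[
X_\ell=\sqrt{P-P'}\,s_\ell+V_\ell,\qquad s_{\ell+1}=(s_\ell-d\,y_\ell)/c,
\]
where $y_\ell=Y_{k,\ell}/\sqrt{P+N_k}$. With $w_\ell=(V_\ell+Z_{k,\ell})/\sqrt{P'+N_k}$, this reads
\begin{equation}\label{eq:rot}
\begin{pmatrix}y_\ell\\ s_{\ell+1}\end{pmatrix}
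=\begin{pmatrix}d&c\\ c&-d\end{pmatrix}
\begin{pmatrix}s_\ell\\ w_\ell\end{pmatrix}.
\end{equation}
Hence the map $(s_1,w_1,\dots,w_L)\mapsto(y_1,\dots,y_L,s_{L+1})$ is orthogonal. For $j<k$, the inner encoder is given the feedback
\begin{equation}\label{eq:inner}
\xi_\ell\big(Y_{j,\ell}-\sqrt{P-P'}\,s_\ell\big)=X'_\ell+\xi_\ell Z_{j,\ell},
\end{equation}
which has the required law.

End the frame by sending $\sqrt P\,s_{L+1}$ a further $L_0$ times. We fix $L_0$, independently of $L$, so that $L_0P\ge N_k$ and
\[
\frac{N_j}{L_0P}\le v_j:=\frac{N_j-N_k}{P+N_k}\quad\text{for all }j>k.
\]
The sign $\xi_\ell$ is independent of $(s_\ell,X'_\ell,\xi_\ell Z_{k,\ell})$, so $\Ex[s_\ell V_\ell]=\Ex[s_\ell w_\ell]=0$. Since $\Ex w_\ell^2\le1$, \eqref{eq:rot} gives $\Ex s_\ell^2\le1$ for all $\ell$. Every transmitted symbol therefore has power at most $P$.

\emph{Decoding:} By \eqref{eq:rot}, $s_1=d\sum_{\ell=1}^Lc^{\ell-1}y_\ell+c^Ls_{L+1}$. Receiver $k$ estimates $s_{L+1}$ by averaging the repetitions. It thus observes $s_1$ in independent Gaussian noise of variance at most $\gamma_k^{-L}$. It can decode $LR_k<C(\gamma_k^L)$ bits per frame.

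A receiver $j<k$ overhears $Y_k$ and decodes $M_k$ in the same way. It then computes all the $s_\ell$, forms \eqref{eq:inner} for its own and its overheard outputs, and runs its inner decoder.

A receiver $j>k$ observes each $y_\ell$ in noise of variance $v_j$. By adding noise of its own, it observes $s_{L+1}$ in noise of that same variance. These $L+1$ noises are i.i.d.\ Gaussian. They are independent of the input and of $Y_1,\dots,Y_k$, because no output weaker than $Y_k$ is fed back. Inverting the orthogonal map gives each $w_\ell$, again in i.i.d.\ noise of variance $v_j$. Multiplying by $\xi_\ell\sqrt{P'+N_k}$ gives $X'_\ell+\xi_\ell Z_{k,\ell}$ plus independent noise of variance $(N_j-N_k)/\gamma_k$. This is the output of the channel \eqref{eq:red}, and it is the only output that the inner decoder of receiver $j$ uses.

All rates are multiplied by $L/(L+L_0)$. Letting $L\to\infty$ completes the induction.

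\emph{Part (b):} Inequality \eqref{eq:A} is the cost constraint of $(1,2)$ if $\sigma=0$, and of $(3,1,2)$ if $\sigma=1$. Inequality \eqref{eq:B} is that of $(2,3)$. Inequality \eqref{eq:C} is that of $(2,3,1)$ with the members of $\Oo_1$ removed. It remains to achieve all rates that satisfy the three inequalities strictly.

Apply the construction above with $k=2$ over $n$ frames. Let the inner code be one i.i.d.\ $\mathcal N(0,P')$ codebook indexed by $(m_1,m_3)$; the signs are then unnecessary. Conditions \eqref{eq:A} and \eqref{eq:B} become
\[
R_1+\sigma R_3<C(P'/N_1),\qquad R_3<C(P'/N_3').
\]
Receiver 3 knows $M_1$, so these suffice if $\sigma=1$ or $3\in\Oo_1$.

In the remaining case, $3\in\Oo_2\setminus\Oo_1$, and we must also convey $M_3$ to receiver 1. Run the frames in parallel. For $\ell\le L$, multiply the vector of their $\ell$th symbols by an $n\times n$ orthogonal matrix $Q_\ell(m_3)$ before sending it. These matrices are independent and uniformly distributed. The transmitter undoes the rotation on the feedback. The noise is rotation invariant, so nothing changes for a receiver that knows $M_3$, such as receiver 2.

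Receiver 3 processes its output once for each candidate $m_3'$, and tests the result against the inner codeword of $(m_1,m_3')$. For a wrong candidate, that codeword is independent of the result. The packing bound is therefore unchanged.

Receiver 1 reruns the encoder on the overheard $Y_2$ for every message triple consistent with its side information. It accepts a triple if each of the $L$ resulting vectors is within an angle $\theta$ of the corresponding block of $Y_1$. Here $\theta<\pi/2$, and $\sin^2\theta$ is slightly above $N_1/(P+N_1)$. Each true vector is i.i.d.\ $\mathcal N(0,P)$, so the true triple is accepted with probability tending to one.

Consider a triple with $m_3'\ne m_3$. The outputs are independent of the matrices $Q_\ell(m_3')$. Before rotation, the $\ell$th vector of this triple depends only on the first $\ell-1$ of them. After rotation, its direction is therefore uniform, given the outputs and the earlier tests. By the formula for the area of a spherical cap, the triple is accepted with probability $2^{nL(\log_2\sin\theta+o(1))}$. By \eqref{eq:C} and the union bound, receiver 1 finds $M_3$. It then decodes $M_2$ and $M_1$ as before.\hfill\IEEEQED

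\subsection{Proof of Theorem~\ref{thm:loose}}
Here $\Oo_3=\{1,2\}$ and $\Oo_2=\varnothing$. Let $b=PN_2/N_3$ and $R_3=C(P/N_3)=C(b/N_2)$, and define $R_1$ and $R_2$ by \eqref{eq:face}.

In an admissible sequence, receiver 3 can only come first, and it can precede receiver 1 only if $\sigma=1$. The sequences $(2)$, $(3)$, $(3,2)$, $(1,2)$, and, when admissible, $(3,1,2)$ cost at most $P$ by direct substitution. A sequence ending in 1 costs at most $\gamma_2(b+N_1)-N_1\le P$. Thus $R\in\RG$.

Suppose that $R\in\Co$, and let $A=\{1,3\}$. As in the proof of Theorem~\ref{thm:when}(a), (P1) and (P3) give $E_1(A)\ge b+N_1$ and $E_2(A)\le b+N_2$. Moreover,
\[
P+N_3=\gamma_3N_3\le\gamma_3E_3(\varnothing)\le E_3(\{3\})\le E_3(A)\le P+N_3,
\]
so $E_3(\varnothing)=N_3$ and $E_3(A)=P+N_3$.

Let $T$ be an independent uniform time index. Unindexed channel variables refer to time $T$. Put
\[
U=(T,M_2,Y_1^{T-1},Y_2^{T-1},Y_3^n).
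\]
For $k=1,2$, let $G_k=Z_k-(N_k/N_3)Z_3$ and $\mu_k=1-N_k/N_3>0$, so that
\begin{equation}\label{eq:bridge}
Y_k=(N_k/N_3)Y_3+\mu_kX+G_k.
\end{equation}
The Gaussian vector $G=(G_1,G_2)$ has $h(G)=h(Z_1,Z_2\mid Z_3)$ and $h(G_2)=h(Z_2\mid Z_3)$. Let $\eta=C(b/N_1)-C(b/N_2)>0$, and let $M$ denote all three messages. The chain rule, \eqref{eq:joint}, and the bounds above give
\begin{align}
h(Y_2\mid U)&\le\tfrac1nh(Y_2^n\mid Y_3^n,M_2)\nonumber\\
&\le h(G_2)+o(1),\label{eq:l1}\\
h(Y_1,Y_2\mid U)&=\tfrac1nh(Y_1^n,Y_2^n\mid Y_3^n,M_2)\nonumber\\
&\ge h(G)+\eta-o(1),\label{eq:l2}\\
h(Y_1,Y_2\mid U,M)&=\tfrac1nh(Y_1^n,Y_2^n\mid Y_3^n,M)\nonumber\\
&\ge h(G)-o(1).\label{eq:l3}
\end{align}
Since $X$ is a function of $(U,M)$, \eqref{eq:bridge} and \eqref{eq:l3} imply $I(G;U,X)\to0$. Then \eqref{eq:l1} implies
\[
I(X;Y_2\mid U)=h(Y_2\mid U)-h(G_2\mid U,X)\to0.
\]

Given $U$, draw $X'$ from the conditional law of $X$, independently of everything else. Let $\Delta=X-X'$. By Pinsker's inequality, the total variation distance between $(U,X,Y_2)$ and $(U,X',Y_2)$ vanishes. By \eqref{eq:bridge}, so does the distance between $G_2$ and $G_2+\mu_2\Delta$. Also $I(G;\Delta)\le I(G;U,X)\to0$. With $\psi(x)=\Pr(|G_2+x|\le1)$, it follows that $\Ex\psi(\mu_2\Delta)\to\psi(0)$. The function $\psi$ is strictly decreasing in $|x|$, so $\Delta\to0$ in probability.

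Let $H=G+(\mu_1,\mu_2)\Delta$. By \eqref{eq:bridge},
\[
h(Y_1,Y_2\mid U)=h(Y_1,Y_2\mid U,X')\le h(H).
\]
The vectors $H$ converge weakly to $G$ and have bounded second moments, so $\Ex\|H\|_1\to\Ex\|G\|_1$. If $\Lambda$ is the law with density $\frac14e^{-\|x\|_1}$, then
\[
h(H)=2+\Ex\|H\|_1\log_2e-D(P_H\|\Lambda).
\]
Lower semicontinuity of divergence gives $\limsup h(H)\le h(G)$. This contradicts \eqref{eq:l2}.\hfill\IEEEQED

\begin{thebibliography}{99}
\bibitem{EG78} A. El Gamal, ``The feedback capacity of degraded broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 24, 1978.
\bibitem{EG81} A. El Gamal, ``The capacity of the physically degraded Gaussian broadcast channel with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol. 27, 1981.
\bibitem{RP} V. Ramachandran and S. R. B. Pillai, ``Feedback-capacity of degraded Gaussian vector BC using directed information and concave envelopes,'' arXiv:1704.05479.
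\bibitem{OL} L. H. Ozarow and S. K. Leung-Yan-Cheong, ``An achievable region and outer bound for the Gaussian broadcast channel with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol. 30, 1984.
\bibitem{VP} R. Venkataramanan and S. S. Pradhan, ``An achievable rate region for the broadcast channel with feedback,'' arXiv:1105.2311.
\bibitem{SW} O. Shayevitz and M. Wigger, ``On the capacity of the discrete memoryless broadcast channel with feedback,'' arXiv:1012.6012.
\bibitem{WW} Y. Wu and M. Wigger, ``Coding schemes for discrete memoryless broadcast channels with rate-limited feedback,'' in \emph{Proc. IEEE ISIT}, 2014.
\bibitem{BW} A. Bracher and M. Wigger, ``Feedback and partial message side-information on the semideterministic broadcast channel,'' arXiv:1508.01880.
\bibitem{AOJ14} B. Asadi, L. Ong, and S. J. Johnson, ``The capacity of three-receiver AWGN broadcast channels with receiver message side information,'' in \emph{Proc. IEEE ISIT}, 2014, arXiv:1401.1239.
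\bibitem{AOJ15} B. Asadi, L. Ong, and S. J. Johnson, ``Optimal coding schemes for the three-receiver AWGN broadcast channel with receiver message side information,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, 2015, arXiv:1411.5461.
\bibitem{SC} J. Sima and W. Chen, ``Joint network and Gelfand-Pinsker coding for 3-receiver Gaussian broadcast channels with receiver message side information,'' arXiv:1407.8409.
\bibitem{Costa85} M. H. M. Costa, ``A new entropy power inequality,'' \emph{IEEE Trans. Inf. Theory}, vol. 31, 1985.
\bibitem{Berg} P. Bergmans, ``A simple converse for broadcast channels with additive white Gaussian noise,'' \emph{IEEE Trans. Inf. Theory}, vol. 20, 1974.
\bibitem{Costa83} M. H. M. Costa, ``Writing on dirty paper,'' \emph{IEEE Trans. Inf. Theory}, vol. 29, 1983.
\bibitem{SK} J. P. M. Schalkwijk and T. Kailath, ``A coding scheme for additive noise channels with feedback, Part I: No bandwidth constraint,'' \emph{IEEE Trans. Inf. Theory}, vol. 12, 1966.
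\bibitem{Elia} N. Elia, ``When Bode meets Shannon: Control-oriented feedback communication schemes,'' \emph{IEEE Trans. Autom. Control}, vol. 49, 2004.
\bibitem{EGK} A. El Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge University Press, 2011.
\bibitem{Cuff} P. Cuff, ``Distributed channel synthesis,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, 2013.
\bibitem{SCP} E. C. Song, P. Cuff, and H. V. Poor, ``The likelihood encoder for lossy compression,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, 2016.
\end{thebibliography}
\end{document}
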